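# Single-Vector Unpreconditioned LOBPCG from a Random Start: The Lanczos Bound with Adaptive Restarts, and Its Failure without Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral radius regularization spends most of its time computing an extreme eigenvector of a Hessian. LOBPCG is a natural low-memory replacement for power iteration in this task, but its published rates require an eigengap and are not accelerated. We analyze single-vector, unpreconditioned LOBPCG in exact arithmetic. We add a restart test that uses two scalars and no knowledge of the spectrum. For every symmetric $n\times n$ matrix and a uniformly random start, the expected error in the largest eigenvalue after $k$ iterations is then $O((\log n/k)^2)$ times the width of the spectrum. This is the Lanczos bound, and it needs no eigengap. We also prove that restarts cannot be dropped. On a positive semidefinite matrix of order $O(k^7)$ with four distinct eigenvalues, ordinary LOBPCG from a random start has relative error $\Omega(1/k)$ with high probability. Up to a logarithm, this is no better than the guarantee for power iteration.

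## 1 Introduction

Penalizing the spectral radius of the loss Hessian is a direct way to steer a neural network toward flat minima. Sandler, Klabjan and Luo [2021] showed how to do so with Hessian-vector products and a few vectors of memory. Each training step then contains an eigenvalue problem, and power iteration took about three quarters of their run time. They turned to the Locally Optimal Block Preconditioned Conjugate Gradient method (LOBPCG) to reduce this cost, with mixed results.

Their setting raises a question that local convergence theory cannot answer. The eigensolver may start from a random vector, as it does in their largest experiment. An eigengap cannot be relied on, because the penalty pushes the top eigenvalue toward its neighbors. Only moderate accuracy is needed. Is LOBPCG faster than power iteration under these conditions?

The benchmarks are classical. For a positive definite matrix of order $n$ and a random start, the expected relative error after $k$ steps is $O(\log n/k)$ for power iteration and $O((\log n/k)^2)$ for the Lanczos method [Kuczyński and Woźniakowski, 1992]. We compare LOBPCG with both, for block size one, no preconditioner, and exact arithmetic. Our contributions are the following.

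- We give a restart test under which LOBPCG satisfies the Lanczos bound, up to a constant, on every symmetric matrix. When there is a gap, the same algorithm also has the square-root dependence on the gap (Theorem 4.1).
- We show that without restarts the worst-case relative error from a random start is $\Omega(1/k)$, in dimension polynomial in $k$ (Theorem 5.1).
- We derive an exact identity for the component of the iterate along an eigenvector. It holds arbitrarily far from convergence, including near saddle points of the Rayleigh quotient.

Section 2 reviews earlier work. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 gives the lower bound and the consequence for spectral radius computation. Complete proofs are in the appendices.

## 2 Related Work

Knyazev [2001] introduced LOBPCG and observed that it converges like conjugate gradients. Ovtchinnikov [2008], Benner and Liang [2020], and Shen and Liang [2025] proved local rates. For the basic three-term method, these improve on steepest descent, but the iteration count remains linear in the inverse gap. Shao and Chen [2023] and Shao, Chen and Bai [2024] obtained square-root rates for different methods, built on Nesterov's scheme. Their results allow preconditioners, which ours do not, but need a gap and a good start. We know of no earlier accelerated gap-free bound for LOBPCG from a random start, with or without restarts.

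Other methods are known to be accelerated from random starts. Lanczos is one, although it must store its basis or regenerate it to return a vector. Power iteration with momentum is another, once the momentum is tuned to the spectrum [Xu et al., 2018]. In dimension at least polynomial in $1/\varepsilon$, every algorithm needs $\Omega(\varepsilon^{-1/2}\log n)$ matrix-vector products to find a vector whose Rayleigh quotient has relative error $\varepsilon$ [Simchowitz et al., 2018]. Our upper bound therefore has the optimal order in that regime.

Several ideas below have precedents. Powell [1976] showed that an unsuitable initial direction can permanently spoil conjugate gradients on a quadratic, and he later proposed restart tests [Powell, 1977]. Li and Lin [2022] restart accelerated gradient descent on non-convex problems once the iterates have moved far enough. Sums of inverse squared residual norms appear in Hestenes and Stiefel [1952]. The coefficients in recurrence (1) are equivalent to those in Shen and Liang [2025, eq. (2)].

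Algorithm 2 of Sandler et al. is a simplified preconditioned iteration, with prescribed steps and no previous iterate. We study Knyazev's three-term method, so our theorems do not explain their particular timings.

## 3 Algorithm

Let $H$ be a real symmetric $n\times n$ matrix that is not a multiple of the identity. We seek its largest eigenvalue. Table 1 lists the notation.

| Variable | Definition |
|---|---|
| $\lambda_1$ | largest eigenvalue of $H$ |
| $L$ | largest minus smallest eigenvalue |
| $\gamma$ | distance from $\lambda_1$ to the next distinct eigenvalue |
| $P_\lambda$ | projector onto the eigenvectors with eigenvalue at least $\lambda$ |
| $x_k,\ \theta_k$ | unit iterate and Rayleigh quotient $x_k^THx_k$ |
| $r_k,\ N_k$ | residual $Hx_k-\theta_kx_k$ and its squared norm |
| $d_k$ | $\theta_{k+1}-\theta_k$ |
| $c_k,\ s_k$ | cosine and sine of the angle from $x_k$ to $x_{k+1}$ |
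| $t_k$ | $x_{k+1}^Tx_{k-1}$, or $0$ in the first step of an epoch |
| $U_k$ | $s_k/d_k$ |

*Table 1: Variable definitions.*

### 3.1 Restarted LOBPCG

**Algorithm 1.** The input is a unit vector $x_0$ and a threshold $\eta>0$. Set $\Sigma=G=0$. For $k=0,1,\dots$:

1. Compute $\theta_k$ and $r_k$. If $r_k=0$, stop.
2. Let $\mathcal S_k=\operatorname{span}\{x_k,r_k\}$ if $\Sigma=0$, and $\mathcal S_k=\operatorname{span}\{x_k,r_k,x_{k-1}\}$ otherwise.
3. Let $x_{k+1}$ maximize $x^THx$ over unit vectors in $\mathcal S_k$, with $x_{k+1}^Tx_k\ge0$.
4. Set $\Sigma\leftarrow\Sigma+1/N_k$, and then $G\leftarrow G+d_k\Sigma$.
5. If $G>\eta\sqrt\Sigma$, restart by setting $\Sigma=G=0$.

Omitting Line 5 gives *ordinary LOBPCG*. The steps between consecutive restarts form an *epoch*. If the algorithm stops, we regard all later iterates as equal to the last one.

Each iteration needs one new product, $Hr_k$, and storage is $O(n)$. The algorithm is unchanged by shifts and positive rescalings of $H$.

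The test has a simple meaning. Average the Rayleigh quotients of the current epoch with weights proportional to $1/N_j$. Then $G/\Sigma$ is the amount by which $\theta_{k+1}$ exceeds this average. We restart when this drift is larger than $\eta$ times the residual scale $\Sigma^{-1/2}$.

### 3.2 The Recurrence

**Lemma 3.1.** *If $r_k\ne0$, then $N_k\le Ld_k$, $c_k>0$, and*
$$x_{k+1}=c_kx_k+\frac{c_kd_k}{N_k}r_k+\frac{t_kd_k}{d_{k-1}}(c_{k-1}x_k-x_{k-1}),\tag{1}$$
$$U_k^2=\frac{c_k^2}{N_k}+t_k^2U_{k-1}^2.\tag{2}$$
*The terms containing $t_k$ are absent in the first step of an epoch. In every other step,*
$$c_kc_{k-1}=t_k\,(1+d_kd_{k-1}U_{k-1}^2),\qquad\text{so that }0<t_k\le c_kc_{k-1}.\tag{3}$$

These formulas follow from the orthogonality of each residual to the previous search space. We derive them in Appendix A.

## 4 Algorithm Convergence Analysis

We outline the proofs here and give the details in Appendices A and B. We make two assumptions.

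**A1.** Algorithm 1 is run in exact arithmetic.

**A2.** The threshold is fixed with $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant.

In this section and Appendix B, $C$ and $c$ (without a subscript) are positive constants depending only on $\eta$. Constants inside $O(\cdot)$ in the lemmas and their proofs are absolute.

The lemmas concern one epoch, whose steps we number from $0$. Thus
$$\Sigma_k=\sum_{j\le k}\frac1{N_j},\qquad G_k=\sum_{j\le k}d_j\Sigma_j.$$
Fix a unit eigenvector $u$ with eigenvalue $\lambda$. Put $E_k=\lambda-\theta_k$ and $\chi_k=u^Tx_k$, and suppose $\chi_0>0$. We track the rescaled overlap and its differences,
$$z_k=\chi_k\prod_{j<k}c_j,\qquad \Delta_k=z_k-z_{k-1},\qquad p_k=\frac{\Delta_{k+1}}{d_k}.$$
We also define
$$\omega_{k,i}=t_k^2\cdots t_{i+1}^2\frac{c_i^2}{N_i},\qquad V_{k,j}=\sum_{i<j}\omega_{k,i},\qquad B_k=\sum_{i\le k}\omega_{k,i}z_i.$$

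First, the overlap obeys an exact identity.

**Lemma 4.1.** *At every step of the epoch,*
$$\begin{aligned}p_k&=E_{k+1}U_k^2z_k-\sum_{j=1}^kE_{j+1}V_{k,j}\Delta_j\\&=E_{k+1}B_k-\sum_{j=1}^k(\theta_{k+1}-\theta_{j+1})V_{k,j}\Delta_j.\end{aligned}\tag{4}$$

The term $E_{k+1}B_k$ drives growth. The last sum is caused by the drift of the Rayleigh quotient, and the restart test is designed to control it. To isolate the growth, set
$$M_0=z_0,\qquad M_{k+1}=M_k+d_kE_{k+1}B_k,\qquad Q_k=\sum_{i\le k}\frac{M_i}{N_i}.$$
Call the first $m$ steps *$\sigma$-tame* if $G_k\le\sigma\sqrt{\Sigma_k}$ for all $k<m$. Write $a\approx b$ for $a=(1+O(\sigma^2))b$.

**Lemma 4.2.** *There is an absolute $\sigma_0>0$ with the following property. Suppose the first $m\ge1$ steps are $\sigma$-tame, $\sigma\le\sigma_0$, and $E_m\ge0$. Then $M_0\le\dots\le M_m$, and the following hold for $k<m$.*

*(a) We have $s_k\le\sigma$, $U_k^2\le\Sigma_k$, $U_k^2\approx\Sigma_k$, and*
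$$(\theta_m-\theta_k)\sqrt{\Sigma_k}\le2\sigma,\qquad (k+1)^2\le8\sigma L\sqrt{\Sigma_k}.$$

*(b) We have $M_{k+1}-M_k\approx d_kE_{k+1}Q_k$ and*
$$\sum_{j=1}^{k+1}|\Delta_j-(M_j-M_{j-1})|\le O(\sigma^2)(M_{k+1}-z_0).$$
*In particular, $z_{k+1}-z_0\approx M_{k+1}-z_0\ge0$.*

*(c) Put $S=\sqrt{\Sigma_{m-1}}$, $R=E_mS$, and $\bar M=Q_{m-1}/S^2\in[z_0,M_m]$. Then*
$$M_m\le(1+O(\sigma^2))(1+\sigma R)\bar M,\qquad \frac{p_{m-1}}S\ge\big((1-O(\sigma^2))R-O(\sigma)\big)\bar M.$$

The key point is that the drift terms in (4), multiplied by $d_k$, form an operator of $\ell^1$ norm at most $4\sigma^2$.

Next, a long epoch must either increase the overlap or make the residuals small.

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2, if $E_m>0$, then*
$$m\le C\sqrt{L/E_m}\,\log(2+RM_m/z_0).$$

The relative increments of $M$ and $Q$ have product at least $E_m/(2L)$. Their sum is therefore at least $\sqrt{E_m/L}$, which is the source of the acceleration.

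A restart discards the momentum. The next lemma shows that, by then, the progress stored in small residuals has been converted into overlap.

**Lemma 4.4.** *Suppose the epoch consists of steps $0,\dots,m$ and ends in a restart, with $E_{m+1}\ge0$. Then $\Gamma=\chi_{m+1}/\chi_0$ satisfies*
$$\Gamma\ge1+c,\qquad m+1\le C\sqrt{L/E_m}\,\log\Gamma.$$

The last step needs separate treatment, since it may turn through almost a right angle. The logarithms then telescope over epochs, which gives the main result. Indices now count from the start of the algorithm.

**Theorem 4.1.** *Under A1 and A2, the following hold for every $H$, every unit vector $x_0$, and every $k\ge1$.*

*(i) For every real $\lambda$ with $P_\lambda x_0\ne0$,*
$$\lambda-\theta_k\le\frac{CL}{k^2}\log^2\frac2{\|P_\lambda x_0\|}.$$
*If $x_0$ is uniform on the sphere, then $\mathbb E[\lambda_1-\theta_k]\le CL(\log n/k)^2$.*

*(ii) Suppose $\chi=\|P_{\lambda_1}x_0\|>0$. The whole run contains at most $C\log(1/\chi)$ restarts. For $0<\varepsilon\le\gamma$, we have $\lambda_1-\theta_k\le\varepsilon$ whenever*
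$$k\ge C\sqrt{L/\gamma}\,\log\frac{2\gamma}{\chi\varepsilon}.$$

Part (i) also covers warm starts. If $x_0$ has constant overlap with the span of a top cluster, the algorithm comes within $\varepsilon$ of the lower edge of that cluster in $O(\sqrt{L/\varepsilon})$ steps, independently of $n$.

## 5 Comparison with Power Iteration

### 5.1 LOBPCG without Restarts

**Theorem 5.1.** *There is an absolute $c>0$ such that the following holds for every sufficiently large integer $\kappa$. Let $H$ have eigenvalues*
$$\kappa+1,\quad\kappa,\quad\kappa-1,\quad0$$
*with multiplicities $\kappa^5,\kappa^7,\kappa^5,\kappa$, respectively. Run ordinary LOBPCG in exact arithmetic from a uniformly random unit vector. With probability $1-O(\kappa^{-1/2})$,*
$$\lambda_1-\theta_k\ge\tfrac12\qquad\text{for all }k\le c\kappa.$$

Taking $\kappa=\lceil k/c\rceil$ gives relative error $\Omega(1/k)$ in dimension $O(k^7)$. On the same matrix, Algorithm 1 reaches error $1/4$ in $O(\sqrt\kappa\log\kappa)$ steps with high probability. The multiplicities are chosen adversarially, and the theorem makes no claim about the asymptotic rate.

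The iterate starts close to the second eigenspace, and its first two steps turn through large angles while gaining only $O(1/\kappa)$. This makes $U_1$ of order $\kappa$. We show that each step satisfies $d_k\le1/((\theta_{k+1}-\kappa)U_k^2)$, so progress is slow for as long as $U_k$ stays large. An averaging argument along the path then shows that the denominator stays at least of order $\kappa$. The proof is in Appendix C.

### 5.2 Spectral Radius Computation

Let $H=H(w)$ be a loss Hessian with spectral radius $\rho(w)$, so that $L\le2\rho(w)$. Run Algorithm 1 on $H$ and on $-H$ from random starts. By Theorem 4.1(i), $O(\varepsilon^{-1/2}\log(n/\delta))$ Hessian-vector products give, with probability at least $1-\delta$, a unit vector $v$ and a sign such that
$$\pm v^TH(w)v\ge(1-\varepsilon)\rho(w).$$
The function $w'\mapsto\pm v^TH(w')v$ lies below $\rho$ everywhere and is within $\varepsilon\rho(w)$ of it at $w$. Its gradient is, up to the sign, the third-order quantity that Sandler et al. use in their update. No assumption on eigenvalue multiplicities is needed for this guarantee.

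## 6 Conclusion

For single-vector, unpreconditioned LOBPCG, local optimality alone does not give the Lanczos bound from a random start. The momentum acquired near a saddle point can hold the method to the pace of power iteration. A scalar restart test removes this obstruction on every symmetric matrix.

We have not computed a numerical value for $\eta_0$ or tested the method experimentally. General preconditioners, larger blocks, and rounding errors lie outside our analysis. Preconditioning is the most important of these, since it destroys the orthogonality behind (1).

# Appendices

## A Recurrence Derivation

**Proof of Lemma 3.1.** The compression of $H$ to $\operatorname{span}\{x_k,r_k\}$ has eigenvalues $\theta_-<\theta_k<\theta_+$ with $(\theta_+-\theta_k)(\theta_k-\theta_-)=N_k$. The first factor is at most $d_k$ and the second is at most $L$. Hence $N_k\le Ld_k$, and in particular $d_k,s_k>0$.

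Optimality gives $r_{k+1}\perp\mathcal S_k$. Therefore
$$r_k^Tx_{k+1}=x_k^T(H-\theta_kI)x_{k+1}=d_kc_k.$$
This proves (1) in the first step of an epoch.

In any other step, let $y=c_{k-1}x_k-x_{k-1}$. Since $r_k\perp x_k,x_{k-1},r_{k-1}$, the vectors $x_k,r_k,y$ are an orthogonal basis of $\mathcal S_k$. So for some $\alpha$,
$$x_{k+1}=c_kx_k+\frac{c_kd_k}{N_k}r_k+\alpha y.$$
The functional $x_{k-1}^T(H-\theta_kI)$ sends $x_{k+1}$ to $d_kt_k$, sends $x_k$ and $r_k$ to $0$, and sends $y$ to $d_{k-1}$. Thus $\alpha=t_kd_k/d_{k-1}$, which proves (1).

Taking norms gives (2), and taking the inner product with $x_{k-1}$ gives the identity in (3). If $c_k$ were zero, then $t_k=0$, and (1) would give $x_{k+1}=0$. Hence $c_k>0$. ∎

**Proof of Lemma 4.1.** Take the inner product of (1) with $u$, use $u^Tr_k=E_k\chi_k$, and multiply by $\prod_{j\le k}c_j$. This gives
$$z_{k+1}=c_k^2z_k\Big(1+\frac{d_kE_k}{N_k}\Big)+c_kc_{k-1}t_kd_k\,p_{k-1}.\tag{5}$$
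Subtract $z_k$ and divide by $d_k$. Using $1-c_k^2=d_k^2U_k^2$, (2), (3), and $d_{k-1}p_{k-1}=\Delta_k$, we obtain
$$p_k=E_{k+1}\frac{c_k^2}{N_k}z_k+t_k^2\big(p_{k-1}-d_kU_{k-1}^2z_{k-1}\big).$$
Hence $D_k=E_{k+1}U_k^2z_k-p_k$ satisfies
$$D_0=0,\qquad D_k=t_k^2\big(D_{k-1}+E_{k+1}U_{k-1}^2\Delta_k\big).$$
By (2), $U_k^2=\sum_{i\le k}\omega_{k,i}$ and $V_{k,j}=t_k^2\cdots t_j^2U_{j-1}^2$. Unrolling the recurrence for $D_k$ gives the first line of (4). The second follows from $B_k=U_k^2z_k-\sum_{j=1}^kV_{k,j}\Delta_j$. ∎

We record one more formula. The vector $y_{k+1}=(c_kx_{k+1}-x_k)/s_k$ is a unit vector orthogonal to $x_{k+1}$, and the definition of $p_k$ gives
$$p_k=U_k\,(u^Ty_{k+1})\prod_{j<k}c_j.\tag{6}$$

## B Convergence Analysis Proofs

### B.1 Steps before a Restart

**Proof of Lemma 4.2.**

*(a)* Equation (2) gives $U_k^2\le\Sigma_k$. Hence $s_k\le d_k\sqrt{\Sigma_k}\le G_k/\sqrt{\Sigma_k}\le\sigma$.

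The sine of the angle between lines satisfies the triangle inequality, so $1-t_j^2\le(s_{j-1}+s_j)^2$ for $j\ge1$. Summing (2),
$$\Sigma_k-U_k^2=\sum_{j=0}^k\frac{s_j^2}{N_j}+\sum_{j=1}^k(1-t_j^2)U_{j-1}^2\le5\sum_{j=0}^k(d_j\Sigma_j)^2\le5\sigma^2\Sigma_k.$$

Set $G_{-1}=0$. For $k\le i<m$, we have $d_i=(G_i-G_{i-1})/\Sigma_i$ and $\Sigma_i\ge\max\{\Sigma_k,G_i^2/\sigma^2\}$. Therefore
$$\theta_m-\theta_k\le\int_0^\infty\min\Big\{\frac1{\Sigma_k},\frac{\sigma^2}{g^2}\Big\}\,dg=\frac{2\sigma}{\sqrt{\Sigma_k}}.$$

Finally, $N_j\le Ld_j$ and the Cauchy–Schwarz inequality give
$$(k+1)^2\le L\sum_{j\le k}\frac{\Sigma_j^{-3/4}}{N_j}\ \sum_{j\le k}d_j\Sigma_j^{3/4}.$$
The first sum is at most $4\Sigma_k^{1/4}$. The second is at most
$$\sum_{j\le k}(G_j-G_{j-1})\sqrt{\sigma/G_j}\le2\sqrt{\sigma G_k}\le2\sigma\Sigma_k^{1/4}.$$

*(b)* By (4),
$$\Delta_{k+1}-(M_{k+1}-M_k)=-\sum_{j=1}^kd_k(\theta_{k+1}-\theta_{j+1})V_{k,j}\Delta_j.$$
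We have $V_{k,j}\le\Sigma_j$. For fixed $j$, the nonnegative coefficients of $\Delta_j$ therefore sum over $j\le k<m$ to at most $(\theta_m-\theta_j)^2\Sigma_j\le4\sigma^2$. So for $l\le m$,
$$\sum_{j=1}^l|\Delta_j-(M_j-M_{j-1})|\le4\sigma^2\sum_{j=1}^l|\Delta_j|.$$

Suppose inductively that $z_0,\dots,z_{l-1}>0$. Then $M_0\le\dots\le M_l$, and the last display gives
$$\sum_{j=1}^l|\Delta_j|\le\frac{M_l-z_0}{1-4\sigma^2}.\tag{7}$$
This proves the displayed estimate in (b). For small $\sigma_0$ it gives $z_l\ge z_0$, which closes the induction. It also gives $z_l\approx M_l$.

It remains to show $B_k\approx Q_k$. The upper bound follows from $\omega_{k,i}\le1/N_i$. For the lower bound, both $M_i$ and $a_i=t_k^2\cdots t_{i+1}^2$ are nondecreasing in $i$. Chebyshev's sum inequality with weights $1/N_i$ gives
$$\sum_{i\le k}\frac{a_iM_i}{N_i}\ge\frac{Q_k}{\Sigma_k}\sum_{i\le k}\frac{a_i}{N_i}\ge\frac{U_k^2}{\Sigma_k}Q_k.$$
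Now use $c_i^2z_i\approx M_i$ and $U_k^2\approx\Sigma_k$.

*(c)* Summation by parts and (b) give
$$M_mS^2-Q_{m-1}=\sum_{k<m}(M_{k+1}-M_k)\Sigma_k\approx\sum_{k<m}d_k\Sigma_kE_{k+1}Q_k.$$
By (a),
$$E_{k+1}Q_k\le E_mQ_{m-1}+(\theta_m-\theta_k)\Sigma_kM_m\le E_mQ_{m-1}+2\sigma SM_m.$$
Since $G_{m-1}\le\sigma S$, the last sum is at most $\sigma RQ_{m-1}+2\sigma^2S^2M_m$. Rearranging proves the first claim.

By (4), (a), (7), and $B_{m-1}\approx Q_{m-1}$,
$$p_{m-1}\ge(1-O(\sigma^2))E_mQ_{m-1}-O(\sigma)SM_m.$$
Inserting the first claim proves the second. ∎

**Proof of Lemma 4.3.** For $1\le k<m$, Lemma 4.2(b) gives
$$\frac{M_{k+1}-M_k}{M_k}\cdot\frac{Q_k-Q_{k-1}}{Q_k}\ge\frac{d_kE_{k+1}}{2N_k}\ge\frac{E_m}{2L}.$$
By the arithmetic–geometric mean inequality,
$$M_{k+1}Q_k\ge\big(1+\sqrt{E_m/L}\big)M_kQ_{k-1}.$$
Let $j=\lceil\sqrt{L/E_m}\rceil$. We may assume $j<m$. Lemma 4.2(a) gives $E_m^2\Sigma_j\ge1$, so $M_{j+1}Q_j\ge z_0^2/E_m^2$. Since $M_mQ_{m-1}\le M_m^2S^2$,
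$$\big(1+\sqrt{E_m/L}\big)^{m-1-j}\le(RM_m/z_0)^2.$$
Take logarithms and use $E_m\le L$. ∎

### B.2 The Last Step of an Epoch

**Proof of Lemma 4.4.** Take $\eta_0$ to be a sufficiently small multiple of $\sigma_0^2$. The first $m$ steps are $\eta$-tame. Define $S,R,\bar M$ as in Lemma 4.2(c), and put $R=0$ if $m=0$. We prove
$$\Gamma\ge1+c,\qquad\Gamma\ge cR,\qquad\Gamma\ge cM_m/z_0.\tag{8}$$
These imply $\log(2+RM_m/z_0)\le C\log\Gamma$, and Lemma 4.3 then finishes the proof.

*Case 1: $d_m\sqrt{\Sigma_m}\le\sigma_0/2$.* All $m+1$ steps are then $\sigma_0$-tame. Lemma 4.2 gives $z_{m+1}\ge M_m/2$, which is the third claim. It also gives
$$\frac{z_{m+1}}{z_0}\ge1+\frac12\sum_{k\le m}d_kE_{k+1}\Sigma_k,\qquad\prod_{k\le m}\frac1{c_k}\ge1+\frac14\sum_{k\le m}d_k^2\Sigma_k.$$
Multiplying, we get $\Gamma\ge1+\frac14\sum_{k\le m}d_k\Sigma_kE_k$.

The restart means that $G_m>\eta\sqrt{\Sigma_m}$. So the last sum is at least $E_mG_m\ge\eta R$. Because $E_k\ge\sum_{i=k}^md_i\Sigma_i/\Sigma_m$, it is also at least $G_m^2/(2\Sigma_m)\ge\eta^2/2$. This proves (8).

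*Case 2: $d_m\sqrt{\Sigma_m}>\sigma_0/2$.* We first note that $s_m\ge\sigma_0/8$. Otherwise $c_m\ge1/2$, and also $t_m\ge1/2$ if $m\ge1$. Then (2) gives $U_m^2\ge\Sigma_m/8$, so $s_m=d_mU_m>\sigma_0/8$, a contradiction. Thus $c_m\le1-\sigma_0^2/128$.

If $m=0$, then (4) gives $z_1\ge z_0$. Hence $\Gamma\ge1/c_0$, and (8) holds.

Let $m\ge1$, and put $a=d_mc_m/\sqrt{N_m}$ and $b=d_mt_mU_{m-1}$. Then $a^2+b^2=s_m^2$. By (5),
$$X:=\chi_{m+1}\prod_{j<m}c_j=z_m\Big(c_m+\frac{a^2E_m}{c_md_m}\Big)+b\,\frac{c_{m-1}p_{m-1}}{U_{m-1}}.\tag{9}$$
Any positive lower bound on $X$ is also a lower bound on $\chi_{m+1}$. Lemma 4.2 gives
$$\frac{c_{m-1}p_{m-1}}{U_{m-1}}\ge\big((1-O(\eta))R-O(\eta)\big)\bar M,\qquad\frac{(1-O(\eta))z_m}{1+\eta R}\le\bar M\le2z_m.\tag{10}$$

Since $E_m\ge d_m$, we have $R\ge b/t_m\ge b/c_m$, and so $R/(1+\eta R)\ge b/(c_m+\eta)$. Consequently,
$$\frac X{z_m}\ge\frac{c_m^2+a^2}{c_m}+\frac{(1-O(\eta))b^2}{c_m+\eta}-O(\eta)\ge\frac{1-O(\eta)}{c_m+\eta}-O(\eta)\ge1+c.$$
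As $z_m\ge\max\{z_0,M_m/2\}$, this proves the first and third claims in (8).

For the second claim we may assume $R\ge1$. By (10) and $\bar M\ge z_0$, the last term of (9) is at least $bRz_0/2$. Also, (3) and Lemma 4.2(b) give
$$c_mc_{m-1}\le t_m(1+E_md_{m-1}\Sigma_{m-1})\le2t_mz_m/z_0.$$
Since $b\le1$, it follows that
$$\frac{z_m}{c_md_m}\ge\frac{z_0c_{m-1}}{2t_md_m}\ge\frac{z_0c_{m-1}U_{m-1}}2\ge\frac{z_0S}4.$$
Hence $X\ge(a^2+b^2)Rz_0/4\ge cRz_0$. ∎

### B.3 Global Convergence

**Proof of Theorem 4.1(i).** Suppose $T\ge1$ steps have been performed. Let $u$ be a unit eigenvector with eigenvalue $\theta_T+E$, where $E>0$, and with $u^Tx_0>0$. Let $\nu$ be the norm of its projection onto $\operatorname{span}\{x_{T-1},x_T\}$.

The $T$ steps consist of completed epochs followed by $m\ge0$ steps that are $\eta$-tame. Let $z_0$ be the overlap with $u$ at the start of these last steps. By Lemma 4.4, the completed epochs have total length at most
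$$C\sqrt{L/E}\,\log\frac{z_0}{u^Tx_0}.$$

We have $\nu\ge u^Tx_T\ge z_0$. If $m\ge1$, then $M_m\le2\nu$, and (6) gives $p_{m-1}\le S\nu$. Lemma 4.2(c) now yields $R\le C\nu/z_0$. By Lemma 4.3, $m\le C\sqrt{L/E}\log(2\nu/z_0)$. Adding the two bounds and rearranging,
$$\nu\ge\tfrac12(u^Tx_0)\exp\big(cT\sqrt{E/L}\big).\tag{11}$$

Now let $\lambda>\theta_T$. Square (11) and sum over an orthonormal eigenbasis of the range of $P_\lambda$, signed so that the initial overlaps are nonnegative. The squares $\nu^2$ sum to at most $2$. Thus
$$\|P_\lambda x_0\|\exp\big(cT\sqrt{(\lambda-\theta_T)/L}\big)\le2\sqrt2,$$
which is the stated bound.

If the algorithm stops at $x_T$, then $x_T$ is an eigenvector, and it is orthogonal to every $u$ as above. Since we showed $u^Tx_T\ge u^Tx_0$, no such $u$ exists. So $\theta_T\ge\lambda$ whenever $P_\lambda x_0\ne0$, and the bound holds at all later times. The same is clear if the algorithm stops at $x_0$.

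For a uniform start and a fixed top eigenvector $u$, we have $\Pr(|u^Tx_0|\le\delta/\sqrt n)=O(\delta)$. Integrating this tail gives the bound on the expectation. ∎

**Proof of Theorem 4.1(ii).** Take $u=P_{\lambda_1}x_0/\chi$. Each completed epoch multiplies the overlap by at least $1+c$, which bounds the number of restarts.

Every iterate is a polynomial in $H$ applied to $x_0$, so $1-\chi_k^2\le E_k/\gamma$. By (i), the error falls below $\gamma/200$ within $C\sqrt{L/\gamma}\log(2/\chi)$ steps. From then on $\chi_k\ge0.99$, so at most $C$ further restarts occur.

Consider any epoch whose first $m$ steps are $\eta$-tame, with $E_m\le\gamma/200$. Put $W_k=E_{k+1}U_k^2$ and $W=\max_{k<m}W_k$. We claim that $W\le C/\gamma$.

Let $l$ be the first index with $E_l\le\gamma/100$. For $k<l$, we have $\theta_m-\theta_k\ge E_k/2$. Lemma 4.2(a) then gives $W_k\le16\eta^2/E_k\le1/\gamma$.

Suppose instead that $W$ is attained at some $k\ge l$. By (7), $\sum_{j=1}^k|\Delta_j|\le2z_k$. Since $z_l\ge0.99z_k$, Lemma 4.2(b) gives
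$$\sum_{l<j\le k}|\Delta_j|\le z_k-z_l+O(\eta^2)z_k\le z_k/2.$$
By (6) and $|u^Ty_{k+1}|^2\le1-\chi_{k+1}^2$, we have $|p_k|\le2z_k\sqrt{W/\gamma}$. Also $E_{j+1}V_{k,j}\le W_{j-1}$. The first line of (4) therefore yields
$$W\le2\sqrt{W/\gamma}+2/\gamma+W/2,$$
which proves the claim.

It follows that $E_m\Sigma_{m-1}\le C/\gamma$. For $j<m$, the Cauchy–Schwarz inequality and $N_i\le Ld_i$ give $(m-j)^2\le LE_j\Sigma_{m-1}$. Hence
$$E_m\le\frac{CL}{\gamma(m-j)^2}E_j.$$
So once the error is below $\gamma/200$, every block of $\lceil C\sqrt{L/\gamma}\rceil$ steps without a restart halves it. At most $C$ blocks contain a restart, and the error never increases. ∎

## C Lower Bound Proof

We prove Theorem 5.1. All constants in this appendix are absolute.

### C.1 Reduction and the First Two Steps

Shift $H$ by $-\kappa I$. The iterates remain in the span of the four spectral projections of $x_0$. We may therefore work in $\mathbb R^4$ with
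$$H=\operatorname{diag}(1,0,-1,-\kappa).$$
Represent the original start as a normalized Gaussian vector. Applying Chebyshev's inequality to the four chi-squared variables shows that, with probability $1-O(\kappa^{-1/2})$,
$$x_0\propto(a_1\kappa^{-1},\,1,\,a_3\kappa^{-1},\,a_4\kappa^{-3}),\qquad a_1,a_3=1+O(\kappa^{-2}),\quad a_4=1+O(\kappa^{-1/4}).$$
The rest of the proof is deterministic. Our goal is $\theta_k\le1/2$ for $k\le c\kappa$.

Let $x_0,q_1,q_2$ be the first three Lanczos vectors. We have $\theta_0=O(\kappa^{-4})$ and $\|r_0\|\sim\sqrt2/\kappa$. The first three coordinates of $\sqrt2q_1$ are $(1,0,-1)+O(\kappa^{-2})$, and the fourth is $-(1+o(1))/\kappa$. Hence $Hq_1\to(1,0,1,1)/\sqrt2$ and $q_2\to(1,0,1,1)/\sqrt3$. Up to factors $1+o(1)$ in its entries, the Lanczos matrix is
$$\begin{pmatrix}O(\kappa^{-4})&\sqrt2/\kappa&0\\ \sqrt2/\kappa&-1/(2\kappa)&\sqrt{3/2}\\0&\sqrt{3/2}&-\kappa/3\end{pmatrix}.$$

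The first two search spaces are Krylov spaces. So $x_1$ and $x_2$ are top eigenvectors of the leading $2\times2$ block and of the whole matrix, respectively. For $x_2$, the third coordinate is $O(1/\kappa)$, and eliminating it adds $(9/2+o(1))/\kappa$ to the middle entry. Thus
$$\kappa\theta_1\to T_1=\frac{\sqrt{33}-1}4,\qquad\kappa\theta_2\to T_2=2+\sqrt6,$$
and the Lanczos coordinates of $x_j$ become proportional to $(\sqrt2,T_j,0)$.

For $k\ge1$, define
$$Y_k=U_k\sqrt{\theta_k\theta_{k+1}},\qquad\ell_k=\log\frac{\theta_{k+1}}{\theta_k}.$$
Then $Y_1^2\to2T_1T_2/((2+T_1^2)(2+T_2^2))>0.14$. For large $\kappa$,
$$1/\kappa\le\theta_1\le2/\kappa,\qquad Y_1\ge1/3.\tag{12}$$

### C.2 A Monotone Quantity

Let $u=(0,1,0,0)$. Fix $j\in\{k-1,k\}$ with $j\ge1$, and write $\theta=\theta_{k+1}$. The plane through $x_j$ and $x_{k+1}$ has an orthonormal basis $x_{k+1},y$ in which $H$ compresses to $\operatorname{diag}(\theta,\theta-g)$. Here
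$$\theta-\theta_j=g\sin^2\angle(x_j,x_{k+1}).$$
Since $H$ has only one positive eigenvalue, $g\ge\theta$.

The matrix $H+I-uu^T=\operatorname{diag}(2,0,0,1-\kappa)$ also has only one positive eigenvalue. Put $\xi=u^Tx_{k+1}$ and $\xi'=u^Ty$. The compression of this matrix to the plane has first diagonal entry $1+\theta-\xi^2>0$, so its determinant is nonpositive:
$$(1+\theta)(1+\theta-\xi^2-\xi'^2)\le g\,(1+\theta-\xi^2).$$
Using $\xi^2+\xi'^2\le1$, we get $1/g\le1+\xi'^2/\theta$. Hence $f=1-\theta/g$ satisfies
$$0\le f\le1,\qquad f\ge1-(u^Ty)^2-\theta_{k+1}.\tag{13}$$
By the weighted arithmetic–geometric mean inequality,
$$\cos^2\angle(x_j,x_{k+1})=f+(1-f)\frac{\theta_j}\theta\ge\Big(\frac{\theta_j}\theta\Big)^{1-f}.$$

For $j=k-1$, denote $f$ by $f_k$. Since $U_k\ge t_kU_{k-1}$ by (2),
$$\log\frac{Y_k}{Y_{k-1}}\ge\frac{f_k}2(\ell_{k-1}+\ell_k)\ge0\qquad(k\ge2).\tag{14}$$
For $j=k$, we get $c_k^2\ge\theta_k/\theta_{k+1}$, or equivalently $d_kU_k^2\theta_{k+1}\le1$. Therefore
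$$d_k\le\theta_k/Y_k^2,\qquad s_k\le1/Y_k,\qquad\theta_{k+1}\le10\,\theta_k.\tag{15}$$

Let $\phi_k\in(0,\pi/2)$ be the angle from $x_k$ to $x_{k+1}$. We have $s_k=2Y_k\sinh(\ell_k/2)$, and (15) gives $\ell_k\le Y_k^{-2}$. It follows that
$$\phi_k=O(1/Y_k),\qquad\ell_k\le\frac{\phi_k}{Y_k}\le\ell_k\big(1+O(1/Y_k)\big).\tag{16}$$

### C.3 Averaging along the Path

We show by induction that, for a small absolute $\beta>0$ and all large $\kappa$,
$$Y_k^2\ge\beta\kappa\,\theta_k\qquad(1\le k\le\beta\kappa/4).\tag{17}$$
By (15), each of these steps has $d_k\le1/(\beta\kappa)$. So $\theta_k\le2/\kappa+1/4\le1/2$ throughout this range, which proves the theorem.

The case $k=1$ holds by (12) if $\beta\le1/18$. Assume (17) for $k<m$, where $2\le m\le\beta\kappa/4$. Then $0<\theta_m\le1/2$, so $r_m\ne0$ and step $m$ is defined. Below, all indices are less than $m$. The implied constants do not depend on $\beta$, provided $\kappa$ is large in terms of $\beta$.

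**The path bends very little.** Join successive iterates by great-circle arcs. The unit tangent arriving at $x_k$ is the vector $y_k$ defined in Appendix A. By (1), the unit tangent leaving $x_k$ is
$$y_k^+=\cos\tau_k\,y_k+\sin\tau_k\,\frac{r_k}{\sqrt{N_k}},\qquad\sin\tau_k=\frac{c_k}{\sqrt{N_k}\,U_k},$$
with $\tau_k\in(0,\pi/2)$. Since $H^2-H\succeq0$, we have $N_k\ge\theta_k(1-\theta_k)\ge\theta_k/2$. Thus
$$\sin^2\tau_k\le\frac{2\theta_{k+1}}{Y_k^2}\le\frac{20}{\beta\kappa},\qquad\sum_k\sin^2\tau_k\le5.\tag{18}$$
Also $\sum_k\ell_k\le\log\kappa$. So for large $\kappa$,
$$\Big(\max_k\tau_k\Big)\sum_k\ell_k\le1.\tag{19}$$

**The component along $u$ rotates.** Define complex numbers in the unit disc by
$$\zeta_k=u^Ty_{k+1}+i\,u^Tx_{k+1},$$
and let $h_k=1-(\operatorname{Re}\zeta_k)^2$. Motion along a great circle gives $e^{-i\phi_k}\zeta_k=u^Ty_k^++i\,u^Tx_k$.

We have $|u^Tr_k|\le\theta_k$, and
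$$\frac{\theta_k}{\sqrt{N_k}}=\frac{\theta_kU_k}{c_k}\sin\tau_k\le Y_k\sin\tau_k.$$
Using $1-\cos\tau_k\le\sin^2\tau_k$ and $Y_k\ge1/3$, we obtain
$$|e^{-i\phi_k}\zeta_k-\zeta_{k-1}|\le\min\{\tau_k,\ 4Y_k\sin^2\tau_k\}.\tag{20}$$
The sequence $1/Y_k$ is nonincreasing and at most $3$. For any fixed Lipschitz function $\Psi$ on the disc, summation by parts together with (18) and (20) gives
$$\sum_{k=1}^j\frac{\Psi(\zeta_k)-\Psi(e^{-i\phi_k}\zeta_k)}{Y_k}=O(1).\tag{21}$$

**The quantities $h_k$ control the growth of $Y_k$.** Let $y$ be the vector used to define $f_k$. By the spherical law of sines and $t_k\le c_{k-1}$,
$$\sin\angle(y,y_{k+1})=\frac{s_{k-1}\sin\tau_k}{\sqrt{1-t_k^2}}\le\sin\tau_k.$$
So (13) implies $f_k\ge h_k-\sin\tau_k-\theta_{k+1}$. By (15), $\sum_k(\ell_{k-1}+\ell_k)\theta_{k+1}=O(\sum_kd_k)=O(1)$. Summing (14) and using (19),
$$\log Y_j\ge\frac12\sum_{k=2}^j(\ell_{k-1}+\ell_k)h_k-O(1).\tag{22}$$

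**A first growth bound.** Let $F$ be the continuous $\pi$-periodic function with $F(0)=0$, slope $1$ on $[-5\pi/8,\pi/8]$, and slope $-3$ on $[\pi/8,3\pi/8]$. Put $\Psi(\zeta)=|\zeta|F(\arg\zeta)/32$. We claim that
$$\phi_kh_k+\Psi(\zeta_k)-\Psi(e^{-i\phi_k}\zeta_k)\ge\phi_k/64.$$
If $h_k\ge1/8$, this holds because $F'\ge-3$. If $h_k<1/8$, then $|\zeta_k|>1/2$ and $\arg\zeta_k$ is within $\pi/8$ of a multiple of $\pi$. Since $\phi_k<\pi/2$, the slope of $F$ is then $1$ along the whole rotation, and the claim holds again.

Divide by $Y_k$ and sum. By (16), (21), and (22),
$$\log Y_j\ge c\sum_{k=1}^j\ell_k-O(1).$$
Comparison with the integral of a decaying exponential now gives
$$\sum_k\ell_k/Y_k=O(1).\tag{23}$$

**The sharp growth bound.** Now take $\Psi(\zeta)=\frac12\operatorname{Re}\zeta\,\operatorname{Im}\zeta$. Its derivative under rotation at $\zeta_k$ is
$$\tfrac12\big((\operatorname{Re}\zeta_k)^2-(\operatorname{Im}\zeta_k)^2\big)\ge\tfrac12-h_k.$$
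Hence
$$\phi_kh_k+\Psi(\zeta_k)-\Psi(e^{-i\phi_k}\zeta_k)\ge\phi_k/2-O(\phi_k^2).$$
Divide by $Y_k$ and sum. By (16), (21), and (23),
$$\sum_{k=1}^j\ell_kh_k\ge\frac12\sum_{k=1}^j\ell_k-O(1).$$

By (16) and (20), $|h_k-h_{k-1}|=O(1/Y_k+\tau_k)$. In view of (19) and (23), replacing $\ell_{k-1}h_k$ by $\ell_{k-1}h_{k-1}$ in (22) changes the sum by $O(1)$. Each $\ell_k$ is bounded, so we conclude that
$$\log Y_j\ge\frac12\log\frac{\theta_{j+1}}{\theta_1}-O(1).$$

Take $j=m-1$. By (12) and (14),
$$Y_m^2\ge Y_{m-1}^2\ge c_*\kappa\,\theta_m$$
for an absolute $c_*>0$ that does not depend on $\beta$. Choosing $\beta=\min\{c_*,1/18\}$ closes the induction and proves Theorem 5.1. ∎
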